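\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\g}{\mathfrak g}
\newcommand{\kk}{\mathfrak k}
\newcommand{\e}{\mathbf e}
\newcommand{\rank}{\operatorname{rank}}

\title{Entropy Principle for Ergodic States of Quantum Spin Systems\\ under Finite-Time Uniform Driving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a closed quantum spin system in any spatial dimension, we determine which translation-invariant states can be reached from a spatially ergodic state, to arbitrary accuracy on local observables, by finite-time evolution under translation-invariant finite-range Hamiltonians. They are exactly the states whose entropy density is at least that of the initial state. If each site has at least four levels, it suffices to modulate a fixed finite list of on-site and nearest-neighbor couplings uniformly in space. With a heat bath, and for any number of levels, the free energy density is the complete criterion under nearest-neighbor drivings that conserve the energy density of every translation-invariant input up to an arbitrarily small error. The duration depends on the states and the accuracy but not on the system size; we give no quantitative bound on it. The proof has two parts. First, we use rare fluctuations of the state as markers, which divide the lattice into blocks without breaking translation invariance. Second, we show that uniform nearest-neighbor couplings generate arbitrary unitaries on these blocks.
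\end{abstract}

\tableofcontents

\section{Introduction}

The entropy principle of thermodynamics has two halves. An adiabatic process cannot lower the entropy, and every change of state that does not lower the entropy can be carried out by some adiabatic process~\cite{LY}. The second half is what makes entropy a complete criterion.

Resource theories give microscopic versions of both halves. For many independent copies of a system, the free energy decides convertibility under thermal operations~\cite{BHORS}, and energy and entropy decide it in the absence of a bath~\cite{SOF}. Sagawa, Faist, Kato, Matsumoto, Nagaoka and Brand\~ao~\cite{SFKMNB} treated interacting spin systems. They proved that the Kullback--Leibler (KL) divergence rate from the Gibbs state decides convertibility between spatially ergodic states, given a small source of coherence. In these works an operation is a unitary on all $n$ sites at once, with no restriction on the range or the duration of the interactions that produce it. A macroscopic process in the laboratory is much more limited. The experimenter varies a few parameters of a local Hamiltonian, in the same way everywhere, for a time that does not grow with $n$.

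For local dynamics the first half of the principle is well established. Lanford and Robinson~\cite{LR} showed that the entropy density is conserved at finite times, so that it can only increase in a limit; see also Ref.~\cite{JPT}. Hokkyo and Ueda~\cite{HU1,HU2} bounded the work extractable by short-range operations in finite time, and gave particular states that saturate their bounds. Chiba, Yoneta, Hamazaki and Shimizu~\cite{CYHS} derived the second law for closed systems under macroscopic operations. To our knowledge the second half has not been proved for such dynamics. The isomorphism theorem of Nicoara and Popa~\cite{NP} does show that entropy is a complete invariant of noncommutative Bernoulli shifts, but its isomorphisms are measurable codes rather than local time evolutions.

There are two obstacles to the second half. A uniform driving cannot single out blocks of sites on which to run a coding protocol. Moreover, translation-invariant nearest-neighbor Hamiltonians do not generate all translation-invariant ones~\cite{KWC,ZZKS}, so that a driven system could have conserved quantities other than entropy. Schemes for computing with global pulses rely on a boundary or on a specially prepared initial state~\cite{Lloyd,Raussendorf,VC}. Here the system is infinite, and its state is given to us.

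\paragraph{Main result.}
Let $\rho$ be a translation-invariant ergodic state on $\Z^d$ with $D$ levels per site. We prove that finite-time uniform driving can bring $\rho$ arbitrarily close, on local observables, to a translation-invariant state $\sigma$ if and only if
\begin{equation}
 s(\sigma)\geq s(\rho),
\end{equation}
where $s$ is the entropy density (Theorem~\ref{thm:closed}). No bath, ancilla or measurement is used. The states may be pure, entangled or far from equilibrium, and no decay of correlations is assumed. For $D\geq4$, the on-site fields and one fixed nearest-neighbor coupling per lattice direction suffice for all $\rho$ and $\sigma$. For $D=2,3$, our proof needs a finite range that depends on the states and on the accuracy.

With a heat bath, for every $D\geq2$, nearest-neighbor drivings that almost conserve energy achieve exactly those conversions that do not raise the free energy density (Theorem~\ref{thm:thermal}). The potential of Ref.~\cite{SFKMNB} therefore remains complete for local processes of finite duration, with accuracy measured locally.

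The proof proceeds in two steps. First, by the uncertainty principle, every state fluctuates in some product basis. We use the occurrences of one rare pattern in this basis as markers, and attach to them a family of blocks that is unaffected by operations inside the blocks. A unitary acting on all these blocks, coherently controlled by the markers, is generated by a translation-invariant finite-range Hamiltonian. Second, for $D\geq4$ we show that this Hamiltonian belongs to the Lie algebra generated by the nearest-neighbor controls (Theorem~\ref{thm:control}).

Several ingredients come from earlier work. Markers are a standard tool of ergodic theory and symbolic dynamics~\cite{KS,BLR}. Randomly placed pointers appear in the translation-invariant computer of Ref.~\cite{VC}, and the propagation of control along bonds appears in Ref.~\cite{BBBG}. Our single-block lemma combines a typical projector with an energy window, as is done in Ref.~\cite{SFKMNB}.

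\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:conv} states the two convertibility theorems and reduces them to the control theorem, which is proved in Section~\ref{sec:control}. Section~\ref{sec:disc} discusses limitations and open questions. The appendix proves a product formula.

\section{Preliminaries}\label{sec:prelim}

\subsection{States and entropy density}

Each site of $\Z^d$ carries the space $\mathbb C^D$, with $D\geq2$. The unit lattice vectors are $\e_1,\dots,\e_d$. For a local operator $A$ we write $A_x$ for its translate by $x$, and we always count the origin as part of the support of $A$. For a cube $\Lambda$ we put
\begin{equation}
 \bar A:=\frac1{|\Lambda|}\sum_{x:\ \operatorname{supp}A_x\subset\Lambda}A_x .
\end{equation}
States are states of the quasi-local $C^*$-algebra. They carry the weak-$*$ topology, which is convergence on each local operator. A translation-invariant state $\rho$ is \emph{ergodic} if, for every Hermitian local $A$, the variance of $\bar A$ tends to zero as $\Lambda$ grows.

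The entropy density of a translation-invariant state $\omega$ is
\begin{equation}
 s(\omega):=\lim_{\Lambda}\frac{S(\omega_\Lambda)}{|\Lambda|}=\inf_\Lambda\frac{S(\omega_\Lambda)}{|\Lambda|},
\end{equation}
where $S$ is the von Neumann entropy. It is affine and upper semicontinuous~\cite{BR}.

\begin{proposition}[Shannon--McMillan theorem~\cite{BKSS}]\label{prop:SM}
Let $\rho$ be ergodic and let $\delta>0$. As the cube $\Lambda$ grows:
\begin{enumerate}
\item[(a)] there are projectors $P$ on $\Lambda$ with $\rho(P)\to1$ and $\rank P\leq e^{|\Lambda|(s(\rho)+\delta)}$;
\item[(b)] any projectors $Q$ on $\Lambda$ with $\rank Q\leq e^{|\Lambda|(s(\rho)-\delta)}$ satisfy $\rho(Q)\to0$.
\end{enumerate}
\end{proposition}

We also use (b) in its two familiar special forms, for independent copies of one density matrix and for sets of patterns of a classical ergodic process.

\subsection{Local dynamics}

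For local $A$, let $\Sigma(A)$ denote the formal sum $\sum_xA_x$. We identify it with the derivation $O\mapsto\sum_x[A_x,O]$ of the local operators. Then $\Sigma(A_x)=\Sigma(A)$, and these derivations form a Lie algebra with
\begin{equation}
 [\Sigma(A),\Sigma(B)]=\Sigma\Big(\sum_x[A_x,B]\Big).
\end{equation}
For Hermitian $A$, the closure of $i\Sigma(A)$ generates a strongly continuous group $\tau^A_t$ of automorphisms~\cite[Theorem~6.2.4]{BR}. This is the Heisenberg evolution under the Hamiltonian $\Sigma(A)$.

\begin{proposition}[Conservation of entropy~\cite{LR}]\label{prop:LR}
For every translation-invariant $\omega$ and every Hermitian local $A$, we have $s(\omega\circ\tau_t^A)=s(\omega)$.
\end{proposition}

Limits of automorphisms are always taken in norm on each fixed operator. The following standard fact is proved in Appendix~\ref{app:product}.

\begin{lemma}\label{lem:product}
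Let $\mathcal H$ be a set of Hermitian local operators. Suppose that $K$ is Hermitian and that $\Sigma(K)$ lies in the complex Lie algebra generated by $\{\Sigma(A):A\in\mathcal H\}$. Then $\tau_1^K$ is a limit of finite products of automorphisms $\tau_t^A$ with $A\in\mathcal H$ and $t\in\mathbb R$.
\end{lemma}

\section{State convertibility by uniform driving}\label{sec:conv}

\subsection{Thermodynamic operations}

For $D\geq4$ we fix two single-site operators, written with Pauli matrices on $\mathbb C^2\oplus\mathbb C^2\oplus\mathbb C^{D-4}$:
\begin{equation}\label{eq:cc}
 c:=\sigma^x\oplus\sigma^x\oplus0,\qquad c':=\sigma^y\oplus\sigma^y\oplus0 .
\end{equation}

\begin{definition}[Uniform driving]
A \emph{uniform driving} is a finite product $\alpha$ of automorphisms $\tau_t^A$, with $A$ Hermitian and local and $t\in\mathbb R$. It takes a state $\rho$ to $\rho\circ\alpha$. For $D\geq4$, the driving is \emph{basic} if each $A$ is either a single-site operator or one of the $d$ couplings $c_0c'_{\e_i}$. A state $\sigma$ is \emph{accessible} from $\rho$ by a class of drivings if it lies in the closure of the states $\rho\circ\alpha$ with $\alpha$ in that class.
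\end{definition}

A basic driving thus has $D^2-1+d$ real control parameters. Negative $t$ means that the coupling is applied with the opposite sign. Since $\tau_t^A$ is the limit of its finite-volume versions, the same control sequence works in the bulk of every sufficiently large finite sample.

For isothermal processes, fix an inverse temperature $\beta>0$ and a Hamiltonian $\Sigma(h)$, with $h$ Hermitian and local. The free energy density is
\begin{equation}
 f(\omega):=\omega(h)-\beta^{-1}s(\omega).
\end{equation}
The KL divergence rate of $\omega$ from the finite-volume Gibbs states equals $\beta(f(\omega)-\min f)$, by the variational principle~\cite{BR}. A \emph{bath} consists of finitely many qubits per site. Each has Hamiltonian $|1\rangle\langle1|$ and is in its Gibbs state $\gamma$ at inverse temperature $\beta$. Let $h^{\rm tot}$ be the sum of $h$ and the bath Hamiltonian at the origin.

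\begin{definition}[Thermal driving]
A uniform driving $\alpha$ of the system and a bath is \emph{$\varepsilon$-thermal} if
\begin{equation}\label{eq:thermal}
 |\omega(\alpha(h^{\rm tot}))-\omega(h^{\rm tot})|\leq\varepsilon
 \quad\text{for every translation-invariant state }\omega .
\end{equation}
A state $\sigma$ is \emph{thermally accessible} from $\rho$ if, for every $\varepsilon>0$ and every neighborhood of $\sigma$, there are a bath and an $\varepsilon$-thermal driving after which the reduced state of the system lies in that neighborhood.
\end{definition}

Condition~\eqref{eq:thermal} plays the role of energy conservation in a thermal operation. It is imposed on all inputs, and not only on the state being converted.

\subsection{Convertibility theorems}

\begin{theorem}[Entropy principle]\label{thm:closed}
Let $d\geq1$ and $D\geq2$. Let $\rho$ be ergodic and let $\sigma$ be translation invariant. Then $\sigma$ is accessible from $\rho$ by uniform drivings if and only if $s(\sigma)\geq s(\rho)$. If $D\geq4$, the same holds for basic drivings.
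\end{theorem}

\begin{theorem}[Free energy principle]\label{thm:thermal}
Let $d\geq1$ and $D\geq2$, and fix $h$ and $\beta$. Let $\rho$ be ergodic and let $\sigma$ be translation invariant. Then $\sigma$ is thermally accessible from $\rho$ if and only if $f(\sigma)\leq f(\rho)$. Basic drivings of the system and bath suffice.
\end{theorem}

In particular, ergodic states with equal potential are accessible from each other. To account for work, add to each site a two-level battery that passes between energy eigenstates and loses the energy $w$. Theorem~\ref{thm:thermal} then shows that the conversion is possible exactly when $w\geq f(\sigma)-f(\rho)$. This is the work cost obtained in Ref.~\cite{SFKMNB} for global operations.

\begin{corollary}\label{cor:main}
Let $\rho$ be ergodic. Let $\alpha$ range over the uniform drivings, or over the basic drivings if $D\geq4$.
\begin{enumerate}
\item[(a)] The work extractable per site from the closed system is
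\[
 \sup_\alpha\,[\rho(h)-\rho(\alpha(h))]=\rho(h)-\min\{\sigma(h):s(\sigma)\geq s(\rho)\}.
\]
\item[(b)] Suppose that $\sigma$ minimizes $f$ and that $s(\sigma)=s(\rho)$. Then the KL divergence rate of $\rho\circ\alpha$ from the Gibbs states can be made arbitrarily small. If $\sigma$ is a faithful product state, so can the quantum Wasserstein distance per site between $\rho\circ\alpha$ and $\sigma$.
\item[(c)] An upper semicontinuous function of translation-invariant states that is conserved by all $\alpha$ is, on ergodic states, a nondecreasing function of $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from Theorem~\ref{thm:closed}. In (b), the divergence rate equals $\beta[\rho(\alpha(h))-\sigma(h)]$ by Proposition~\ref{prop:LR}. For a product state we may take $h$ on a single site and use the inequality $\|\omega-\sigma\|_{W_1}\leq\sqrt{nS(\omega\|\sigma)/2}$ on $n$ sites~\cite{DMTL}. In (c), if $\Phi$ is such a function and $s(\sigma)\geq s(\rho)$, then $\sigma$ is a limit of states on which $\Phi$ equals $\Phi(\rho)$. Hence $\Phi(\sigma)\geq\Phi(\rho)$.
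\end{proof}

\subsection{Proof of Theorems~\ref{thm:closed} and~\ref{thm:thermal}}

\subsubsection{Conversion inside one block}

\begin{lemma}\label{lem:block}
Let $\rho$ be ergodic, let $\sigma$ be translation invariant with $s(\sigma)>s(\rho)$, and let $\eta>0$. Let $A^1,\dots,A^J$ and $h$ be Hermitian and local, with $|\rho(h)-\sigma(h)|\leq\eta/2$. Then on all large cubes $\Lambda$ there are a projector $P$ and a unitary $U$ of determinant one such that $\rho(P)\to1$ and
\begin{equation}\label{eq:block}
 \|(\bar A^j-\sigma(A^j))UP\|\leq\eta\quad(j=1,\dots,J),\qquad
 \|U^\dagger\bar hU-\bar h\|\leq2\eta .
\end{equation}
\end{lemma}

\begin{proof}
Put $n=|\Lambda|$ and $\delta=(s(\sigma)-s(\rho))/3$. Let $\Pi$ be the spectral projector of $\bar h$ for the interval $[\rho(h)-\eta,\rho(h)+\eta]$. Ergodicity gives $\rho(\Pi)\to1$.

Take $P'$ from Proposition~\ref{prop:SM}(a), and let $P$ project onto the range of $\Pi P'$. Then $P\leq\Pi$ and $\rank P\leq e^{n(s(\rho)+\delta)}$. Since
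\[
 1-P=(1-P)\big[(1-\Pi)+\Pi(1-P')\big],
\]
we have $\rho(1-P)^{1/2}\leq\rho(1-\Pi)^{1/2}+\rho(1-P')^{1/2}\to0$.

Next, fill $\Lambda$ up to a boundary layer with disjoint cubes of a fixed side $k$. Let $\sigma'$ be the product of the restrictions of $\sigma$ to these cubes, with a pure state on the remaining sites. For any fixed Hermitian local $A$, the variance of $\bar A$ in $\sigma'$ tends to zero, and its mean is $\sigma(A)+O(1/k)+o(1)$. Put
\[
 \Xi:=\sum_j(\bar A^j-\sigma(A^j))^2 .
\]
For a sufficiently large $k$ we thus have $\sigma'(\Pi)\to1$, and eventually $\sigma'(\Pi\Xi\Pi)\leq\eta^2/4$.

Let $Q\leq\Pi$ be the spectral projector of $\Pi\Xi\Pi$, within the range of $\Pi$, for the interval $[0,\eta^2]$. Markov's inequality gives $\sigma'(Q)\geq1/2$ eventually. The state $\sigma'$ consists of $(1-o(1))n/k^d$ independent copies of a state of entropy at least $k^ds(\sigma)$. Therefore $\rank Q\geq e^{n(s(\sigma)-\delta)}\geq\rank P$ for large $\Lambda$.

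Choose $U$ to be the identity on the kernel of $\Pi$ and to map the range of $P$ into that of $Q$. A phase on the range of $\Pi$ makes its determinant one. The first bound in~\eqref{eq:block} follows from $Q\Xi Q\leq\eta^2$. The second holds because $\bar h$ is within $\eta$ of a constant on the range of $\Pi$.
\end{proof}

\subsubsection{Markers from fluctuations}

Let $\chi$ be a single-site projector. We call the value of $\chi_x$ the \emph{class} of the site $x$. Local functions of the class configuration $\xi\in\{0,1\}^{\Z^d}$ are identified with operators, and they form a commutative algebra $\mathcal Z$. An ergodic state $\rho$ restricts on $\mathcal Z$ to a classical ergodic process, whose entropy density we denote by $\kappa(\rho,\chi)$.

\begin{lemma}\label{lem:chi}
For every ergodic $\rho$ there is a $\chi$ with $\kappa(\rho,\chi)>0$. If $D\geq4$, it can be chosen of rank two.
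\end{lemma}

\begin{proof}
Measure every site of a cube $\Lambda$ either in the standard basis or in the Fourier basis. The two Shannon entropies add up to at least $|\Lambda|\ln D$~\cite{MU}. Hence one of the two outcome processes has positive entropy density. An outcome is determined by its membership in the one-element subsets of the basis, and for $D\geq4$ also by its membership in the two-element subsets. By subadditivity, in either family one of the membership processes has positive entropy density.
\end{proof}

From now on $m$ is a large integer, $N$ is a fixed positive integer, and
\begin{equation}
 \ell:=\lceil\sqrt m\,\rceil,\qquad L:=m^2,\qquad r:=N^d+1 .
\end{equation}
We use the lattice cubes
\begin{equation}
 C:=[0,m)^d,\qquad C^\circ:=[\ell,m-\ell)^d,\qquad W:=[0,NL)^d .
\end{equation}
Their translates are called \emph{tiles}, \emph{cores} and \emph{windows}, respectively. The \emph{corners} of a tile are the $2^d$ cubes of side $\ell$ at its vertices. They are disjoint from its core. An interval of length at least $m$ that meets $[\ell,m-\ell)$ contains $[0,\ell)$ or $[m-\ell,m)$. Consequently,
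\begin{equation}\label{eq:corner}
 \text{a window that meets the core of a tile contains a corner of that tile.}
\end{equation}

A pattern $w\in\{0,1\}^W$ is \emph{rigid} if, for every $v$ with $0<|v|_\infty<L$, there are more than $2r$ sites $x\in W\cap(W-v)$ with $w(x)\neq w(x+v)$. Fix a rigid $w$. A site $p$ is a \emph{marker} of $\xi$ if $\xi$ shows the pattern $w$ on $p+W$. It is a \emph{near-marker} if the pattern there is within Hamming distance $r$ of $w$. Rigidity implies that
\begin{equation}\label{eq:sep}
 \text{distinct near-markers $p,p'$ satisfy $|p-p'|_\infty\geq L$.}
\end{equation}
A tile is \emph{safe} if the pattern on each of its corners has Hamming distance greater than $r$ from the restriction of $w$ to every cube of side $\ell$ in $W$.

\begin{lemma}\label{lem:marker}
Let $\rho$ be ergodic with $\kappa=\kappa(\rho,\chi)>0$, and let $N>4d\ln2/\kappa$. For all large $m$ there is a rigid $w$ of positive probability. For any choice of these patterns, the probability that $C$ is safe tends to one.
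\end{lemma}

\begin{proof}
A pattern that is not rigid is determined by a vector $v$, a set of at most $2r$ exceptional sites, and its values on $W\setminus(W+v)$. The last set has at most $d|W|/N$ sites. The number of such patterns is therefore at most
\[
 (2L)^d(|W|+1)^{2r}2^{d|W|/N}\leq e^{\kappa|W|/2}
\]
for large $m$. By Proposition~\ref{prop:SM}(b), their total probability tends to zero.

The number of corner patterns that violate safety is at most $|W|(\ell^d+1)^r$. This is polynomial in $m$, and so it is eventually less than $e^{\kappa\ell^d/2}$. Their total probability also tends to zero.
\end{proof}

\subsubsection{Frames}

\begin{definition}[Frame]\label{def:frame}
Fix a rigid pattern $w$, an offset $o\in C$ and a cutoff $R$. The tile $y+C$ is \emph{proper} if there is a marker $p$ with $|y-p|\leq R$ and $y\equiv p+o$ modulo $m\Z^d$, such that every site of the tile is strictly closer to $p$, in Euclidean distance, than to any other marker. A tile is \emph{active} if it is proper and safe. Let $B\in\mathcal Z$ be the indicator that $C$ is proper, and let $F\in\mathcal Z$ be the indicator that $C$ is active. We call $F$ a \emph{frame}.
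\end{definition}

The cutoff makes $B$ and $F$ local operators.

\begin{lemma}\label{lem:frame}
Distinct proper tiles are disjoint. A change of $\xi$ inside the core of an active tile leaves the set of active tiles unchanged, and no window that meets this core belongs to a near-marker, before or after the change.
\end{lemma}

\begin{proof}
Two proper tiles with a common site belong to the same marker. They are then congruent modulo $m$, and so they coincide.

A window that meets the core of an active tile contains one of its corners, by~\eqref{eq:corner}. The change does not touch that corner, so safety excludes a near-marker both before and after. In particular, the markers and the proper tiles are unchanged. The core is disjoint from the corners of all proper tiles, so the active tiles are unchanged as well.
\end{proof}

In operator terms, the lemma gives three facts. We have $F_yF_{y'}=0$ when the tiles at $y\neq y'$ overlap. The operator $F$ acts trivially on $C^\circ$. For every operator $K$ on $C^\circ$, the product $FK$ commutes with all $F_y$. It follows that distinct translates $F_yK_y$ and $F_{y'}K'_{y'}$ commute, and hence
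\begin{equation}\label{eq:hom}
 [\Sigma(FK),\Sigma(FK')]=\Sigma(F[K,K']).
\end{equation}
Also, $m^d\omega(F)\leq1$ for every translation-invariant $\omega$.

Let $U$ be a unitary on $C^\circ$ of determinant one. Write $U=e^{-iK}$ with $K$ Hermitian and traceless, and define the uniform driving
\begin{equation}
 \alpha_U:=\tau_1^{FK}.
\end{equation}
It fixes every $F_y$, and it maps $FO$ to $FU^\dagger OU$ for each operator $O$ on $C^\circ$.

For a local operator $A$, let $X$ be the set of $x$ with $\operatorname{supp}A_x\subset C^\circ$, and put $E:=\sum_{x\in X}F_{-x}$. This is the projector onto the event that $A$ lies in an active core. It commutes with $A$ and is fixed by $\alpha_U$. For every translation-invariant $\omega$ we obtain
\begin{equation}\label{eq:transfer}
 \omega(\alpha_U(EA))=|C^\circ|\,\omega(FU^\dagger\bar AU),\qquad \omega(E)=|X|\,\omega(F),
\end{equation}
where the average $\bar A$ is taken over $C^\circ$.

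The next lemma shows that active tiles can cover almost all of the lattice, and that their cores remain typical.

\begin{lemma}\label{lem:cover}
Let $\rho$ be ergodic with $\kappa(\rho,\chi)>0$. Let $P$ be projectors on $C^\circ$ with $\rho(P)\to1$ as $m\to\infty$. Then there are frames with $m^d\rho(FP)\to1$.
\end{lemma}

\begin{proof}
Take $N$ and $w$ from Lemma~\ref{lem:marker}. By ergodicity, markers exist almost surely. The Voronoi cell $V_p\subset\mathbb R^d$ of a marker $p$ is convex, and by~\eqref{eq:sep} it contains the ball of radius $L/2$ about $p$. Put
\[
 \theta:=4\sqrt d\,m/L,\qquad V'_p:=p+(1-\theta)(V_p-p).
\]
By convexity, $V_p$ contains the ball of radius $2\sqrt d\,m$ about each point of $V'_p$. Translation invariance gives
\[
 \mathbb E\sum_p\operatorname{vol}\big(V'_p\cap[0,1)^d\big)
 =(1-\theta)^d\,\mathbb E\big[1_{\{0\text{ is a marker}\}}\operatorname{vol}V_0\big]=(1-\theta)^d ,
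\]
where the last equality is the same computation for the cells $V_p$, which tile $\mathbb R^d$. Thus $[0,1)^d$ meets some $V'_p$ with probability at least $(1-\theta)^d$. In that case $C$ lies in the interior of $V_p$.

Let $F^o$ be the frame with offset $o$. The $F^o$ are mutually orthogonal. Their sum is the indicator that $C$ is safe and lies in the interior of the cell of a marker within distance $R$. Since $\theta\to0$, we can choose $R=R(m)$ so that $\rho(\sum_oF^o)\to1$. Every $F^o$ commutes with $P$, and hence $\sum_o\rho(F^oP)\to1$. Choose the best of the $m^d$ offsets.
\end{proof}

The remaining ingredient is the following theorem, which is proved in Section~\ref{sec:control}. Let $\g$ be the complex Lie algebra generated by the $\Sigma(a_0)$, for all single-site operators $a$, and by the $\Sigma(c_0c'_{\e_i})$.

\begin{theorem}[Control of frames]\label{thm:control}
Suppose that $\chi$ has even rank, with $2\leq\rank\chi\leq D-2$. Then $\Sigma(FK)\in\g$ for every frame $F$ and every traceless operator $K$ on $C^\circ$. Consequently, $\alpha_U$ is a limit of basic drivings.
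\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:closed}}

Necessity follows from Proposition~\ref{prop:LR} and the upper semicontinuity of $s$.

For sufficiency, suppose that $s(\sigma)\geq s(\rho)$. If $s(\rho)=\ln D$, then both states are the tracial state. Otherwise, mixing an arbitrarily small amount of the tracial state into $\sigma$ makes the inequality strict. Since the accessible set is closed, we may assume that $s(\sigma)>s(\rho)$.

Fix Hermitian local operators $A^1,\dots,A^J$ and $\eta>0$. Take $\chi$ from Lemma~\ref{lem:chi}. Take $P$ and $U$ from Lemma~\ref{lem:block}, with $\Lambda=C^\circ$ and $h=0$, and take $F$ from Lemma~\ref{lem:cover}. Then $m^d\rho(F)\to1$, and the state $\rho_F:=\rho(F\,\cdot\,)/\rho(F)$ on $C^\circ$ satisfies $\rho_F(P)\to1$. By~\eqref{eq:block},
\[
 |\rho_F(U^\dagger\bar A^jU)-\sigma(A^j)|\leq\eta+o(1).
\]
In~\eqref{eq:transfer}, both $|C^\circ|/m^d$ and $|X|/m^d$ tend to one. Hence $\rho(E)\to1$, and
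\begin{equation}\label{eq:success}
 |\rho(\alpha_U(A^j))-\sigma(A^j)|\leq\eta+o(1)\qquad(m\to\infty).
\end{equation}
This proves accessibility by uniform drivings. For $D\geq4$ the projector $\chi$ has rank two, and Theorem~\ref{thm:control} allows us to replace $\alpha_U$ by a basic driving. \qed

\subsubsection{Proof of Theorem~\ref{thm:thermal}}

An $\varepsilon$-thermal driving conserves the total entropy density, so it raises the total free energy density by at most $\varepsilon$. By subadditivity of entropy, the final total free energy density is at least the sum of those of the system and the bath. The bath starts at its minimum. Thus the free energy density of the system rises by at most $\varepsilon$, and necessity follows because $f$ is lower semicontinuous.

Conversely, let $f(\sigma)\leq f(\rho)$. Fix Hermitian local operators $A^j$ of the system and $\eta>0$, and put $\Delta:=\rho(h)-\sigma(h)+\eta/2$. Attach $k$ bath qubits to each site. Let $\gamma'$ be the diagonal qubit state whose excitation probability exceeds that of $\gamma$ by $\Delta/k$. The derivative of the binary entropy at $\gamma$ is $\beta$, so as $k\to\infty$,
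\[
 s(\sigma)+kS(\gamma')-s(\rho)-kS(\gamma)\ \longrightarrow\ \beta\big(f(\rho)-f(\sigma)+\eta/2\big)>0 .
\]
Fix $k\geq1$ for which the left side is positive. Let $\tilde\rho$ be the product of $\rho$ with the state $\gamma$ on all these qubits, and let $\tilde\sigma$ be the product of $\sigma$ with $\gamma'$ on all of them. Let $\tilde h$ be the sum of $h$ and the Hamiltonians of the $k$ qubits at the origin. Then $s(\tilde\sigma)>s(\tilde\rho)$ and $\tilde\sigma(\tilde h)-\tilde\rho(\tilde h)=\eta/2$. The tensor product of an ergodic state with a translation-invariant product state is ergodic. Lemma~\ref{lem:block} therefore applies and provides $P$ and $U$ on $C^\circ$.

Now attach one further bath qubit to each site, and let $\chi$ be the projector onto its excited state. The rank and corank of $\chi$ are both $2^kD$, and $\kappa=S(\gamma)>0$. Extend $P$ and $U$ by the identity on these qubits, and take $F$ from Lemma~\ref{lem:cover}. The derivation of~\eqref{eq:success} applies unchanged.

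It remains to check~\eqref{eq:thermal} for $h^{\rm tot}=\tilde h+\chi_0$. The driving $\alpha_U$ fixes $\chi_0$, and $\tilde h$ commutes with all $F_y$. Define $E$ for $A=\tilde h$ as before. Let $X'$ be the set of $x$ for which the support of $\tilde h_x$ meets $C^\circ$ without being contained in it, and put $E':=\sum_{x\in X'}F_{-x}$. For large $m$, all the tiles that occur in $E$ or $E'$ contain the origin, so $E$ and $E'$ are orthogonal projectors. The operator $(1-E-E')\tilde h$ commutes with every $F_yK_y$ and is thus fixed by $\alpha_U$. For any translation-invariant $\omega$, we apply~\eqref{eq:transfer} to $U$ and to the identity, and use $\omega(F)\leq m^{-d}$. This gives
\[
 |\omega(\alpha_U(h^{\rm tot}))-\omega(h^{\rm tot})|
 \leq\|U^\dagger\bar{\tilde h}U-\bar{\tilde h}\|+2\|\tilde h\|\,\frac{|X'|}{m^d}\leq2\eta+o(1),
\]
uniformly in $\omega$. By Theorem~\ref{thm:control}, a basic driving approximates $\alpha_U$ in norm on $h^{\rm tot}$ and on all $A^j$. Since $\eta$ was arbitrary, the theorem follows. \qed

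\section{Control of frames by nearest-neighbor couplings}\label{sec:control}

We prove Theorem~\ref{thm:control} in three steps. We first obtain on-site operations that preserve the classes, controlled by any element of $\mathcal Z$. These allow us to count class patterns modulo two. Such parities then single out the class-changing operations that act inside active cores.

The algebra $\g$ is closed under adjoints. It is also invariant under applying one on-site unitary at all sites, since each of its elements lies in a finite-dimensional space on which the on-site generators act. We may therefore assume that the first summand $\mathbb C^2$ in~\eqref{eq:cc} lies in the range of $\chi$, and the second in its kernel. We fix a basis in which $\chi$ is diagonal, and put
\begin{equation}
 \kk:=\mathfrak{sl}(\operatorname{ran}\chi)\oplus\mathfrak{sl}(\ker\chi).
\end{equation}
Both summands are simple, so $[\kk,\kk]=\kk$. Elements of $\kk$ commute with $\mathcal Z$, and $c,c'\in\kk$.

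\subsection{Operations that preserve the classes}

\begin{lemma}\label{lem:spread}
We have $\Sigma(a_0G)\in\g$ for all $a\in\kk$ and $G\in\mathcal Z$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the space of $G\in\mathcal Z$ for which this holds for all $a\in\kk$. It contains $1$ and $\chi_0$. It is an algebra, because
\[
 [\Sigma(a_0G),\Sigma(b_0G')]=\Sigma([a,b]_0GG').
\]
It therefore suffices to show that $G_{-\e}\in\mathcal F$ whenever $G\in\mathcal F$ is a projector and $\e=\pm\e_i$. Since $\Sigma(c_0c'_{\e_i})=\Sigma(c'_0c_{-\e_i})$, we may assume that $\Sigma(c_0c'_\e)\in\g$, after exchanging the names of $c$ and $c'$ if necessary.

Put $H:=G(1-G_\e)$. A direct computation gives
\begin{equation}\label{eq:double}
 \big[\Sigma(c'_0G),\,[\Sigma(c_0(1-G)),\,\Sigma(c_0c'_\e)]\big]
 =-\Sigma\big([c,c']_0\,[c,c']_\e\,H\big).
\end{equation}
On an element of the form $\Sigma(a_0b_\e H)$ with $a,b\in\kk$, the commutator with $\Sigma(a'_0G)$ acts only on the factor $a$. The commutator with $\Sigma(a'_0(1-G))$ acts only on the factor $b$. The operator $[c,c']$ has a nonzero component in both summands of $\kk$, so the ideal that it generates is $\kk$. Hence $\Sigma(a_0b_\e H)\in\g$ for all $a,b\in\kk$.

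Since $HH_\e=0$, the bonds $\{x,x+\e\}$ selected by $H_x$ are disjoint. Therefore
\[
 [\Sigma(a_0b_\e H),\Sigma(a_0b'_\e H)]=\Sigma\big((a^2)_0\,[b,b']_\e\,H\big).
\]
The identity is a linear combination of squares of elements of $\kk$, as one sees from the Casimir operators of the two summands. Thus $\Sigma(b_\e H)\in\g$ for all $b\in\kk$, which means that $G_{-\e}(1-G)\in\mathcal F$. The same argument applied to $1-G$ gives $(1-G_{-\e})G\in\mathcal F$. Finally,
\[
 G_{-\e}=G+G_{-\e}(1-G)-(1-G_{-\e})G\in\mathcal F .\qedhere
\]
\end{proof}

\subsection{Detecting markers by parity}

A \emph{flip} is a change of the class at the origin. For a projector $G\in\mathcal Z$, the flip changes only finitely many of the values $G_x$. Let $\pi(G)\in\{0,1\}$ be the parity of the total change. It is a local function of the classes at the other sites.

\begin{lemma}\label{lem:filter}
Let $|i\rangle$ and $|j\rangle$ be basis vectors of different classes. Let $\Theta$ be any function of finitely many parities $\pi(\chi_zG)$, where $z\in\Z^d$ and $G\in\mathcal Z$ is a projector. Then $\Sigma(|j\rangle\langle i|_0\,\Theta)\in\g$.
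\end{lemma}

\begin{proof}
Let $\mathcal M$ be the space of diagonal local operators $\Theta$, acting trivially at the origin, for which $\Sigma(|j\rangle\langle i|_0\Theta)\in\g$. It contains $1$. For a diagonal local operator $g$, let $\nabla g$ be the change of $\sum_xg_x$ when the letter at the origin is changed from $i$ to $j$. Then
\[
 [\Sigma(g),\Sigma(|j\rangle\langle i|_0\Theta)]=\Sigma(|j\rangle\langle i|_0\,\Theta\,\nabla g).
\]
If $\Sigma(g)\in\g$, it follows that $\mathcal M$ is closed under multiplication by polynomials in $\nabla g$. Since $\nabla g$ takes finitely many values, these include all functions of $\nabla g$.

As $\rank\chi$ is even, there is a diagonal $\phi\in\kk$ that takes the values $\pm1$ on the range of $\chi$ and vanishes on its kernel. By Lemma~\ref{lem:spread}, $g=\phi_zG$ satisfies $\Sigma(g)\in\g$. Its values are integers congruent modulo two to those of $\chi_zG$. Hence $\pi(\chi_zG)$ is a function of $\nabla g$, and the claim follows.
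\end{proof}

Let $1_u\in\mathcal Z$ be the indicator of the pattern $u$ on $W$. We call a flip \emph{quiet} if $\pi(1_u)=0$ for every $u$ within Hamming distance $r$ of $w$. The single parity $\pi(1_w)$ would not tell us that the markers are intact, because a flip can affect two of them at once. The next lemma shows that the whole Hamming ball does.

\begin{lemma}\label{lem:quiet}
A quiet flip neither creates nor destroys a marker.
\end{lemma}

\begin{proof}
For each $z\in W$, the window $-z+W$ contains the origin. Its patterns before and after the flip form an edge of the hypercube $\{0,1\}^W$, in the coordinate direction $z$. Consider the graph made of these edges. The degree of a vertex $u$ has parity $\pi(1_u)$. Each direction occurs exactly once, whereas a cycle in a hypercube uses each direction an even number of times. Hence the graph is a forest.

Suppose that a quiet flip creates or destroys a marker. Then $w$ has positive degree. All vertices within distance $r$ of $w$ have even degree, so a path that starts at $w$ can be continued without backtracking for $r$ edges. These edges are distinct, and all their endpoints are within distance $r$ of $w$. Before the flip, the cube $-W$ therefore contains at least $r=N^d+1$ near-markers. But $-W$ is a union of $N^d$ cubes of side $L$, and by~\eqref{eq:sep} each of these contains at most one near-marker.
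\end{proof}

\subsection{Proof of Theorem~\ref{thm:control}}

Fix $z\in C^\circ$. The operator $F_{-z}$ acts trivially at the origin. We claim that $F_{-z}=1$ if and only if
\begin{equation}\label{eq:three}
 \text{the flip is quiet},\qquad \pi(\chi_zB)=1,\qquad\pi(\chi_zF)=1 .
\end{equation}

Suppose first that the flip is quiet. By Lemma~\ref{lem:quiet}, it changes no $B_y$. Among the translates $\chi_{y+z}B_y$, only the one with $y=-z$ can then change, and so $\pi(\chi_zB)=B_{-z}$. Suppose in addition that $B_{-z}=1$. Then the origin lies in the core of a proper tile, and hence in no corner of a proper tile. The flip changes no $F_y$, and so $\pi(\chi_zF)=F_{-z}$. This shows that~\eqref{eq:three} implies $F_{-z}=1$. Conversely, if $F_{-z}=1$, the flip is quiet by Lemma~\ref{lem:frame}, and the same two identities give~\eqref{eq:three}.

Every pattern $u$ within distance $r$ of $w$ has a site $z'$ with $u(z')=1$. Otherwise $w$ would have at most $r$ nonzero entries, contradicting rigidity. Thus $1_u=\chi_{z'}1_u$, and all the conditions in~\eqref{eq:three} are of the kind allowed in Lemma~\ref{lem:filter}. We conclude that
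\[
 \Sigma(F\,|j\rangle\langle i|_z)=\Sigma(|j\rangle\langle i|_0F_{-z})\in\g
\]
whenever $i$ and $j$ have different classes. These matrix units generate $\mathfrak{sl}_D$. By~\eqref{eq:hom}, $\Sigma(Fa_z)\in\g$ for every traceless $a$ and every $z\in C^\circ$.

Now let $z$ and $z+\e_i$ both lie in $C^\circ$. The operators $c$ and $c'$ commute with $\mathcal Z$, and active tiles are disjoint. Hence, for traceless $a$ and $b$,
\[
 \big[\Sigma(Fb_{z+\e_i}),\,[\Sigma(Fa_z),\,\Sigma(c_0c'_{\e_i})]\big]
 =\Sigma\big(F\,[a,c]_z\,[b,c']_{z+\e_i}\big).
\]
By~\eqref{eq:hom}, the operators $K$ on $C^\circ$ with $\Sigma(FK)\in\g$ form a Lie algebra. It contains $\mathfrak{sl}_D$ on each site, and a nonzero product of two traceless operators on each bond. Since $\mathfrak{sl}_D$ is simple, it contains all traceless operators on each bond. The core is connected, so these generate all traceless operators on $C^\circ$. The last assertion of the theorem follows from Lemma~\ref{lem:product}. \qed

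\subsection{Remark on a fixed interaction}

The couplings need not be switchable. Let $\mathcal V$ be the real space of Hermitian two-site operators that have vanishing partial traces and are orthogonal to the swap. In other words, we exclude single-site terms and the isotropic exchange term.

\begin{corollary}\label{cor:fixed}
Let $D\geq4$ and $d\leq3$. For Lebesgue-almost every $(v^1,\dots,v^d)\in\mathcal V^d$, put $v:=\sum_iv^i_{0,\e_i}$. Then Theorem~\ref{thm:closed} holds for the drivings composed of $\tau_t^{v+a_0}$, with $t\geq0$ and $a$ Hermitian on one site. That is, the interaction is always on, and only uniform on-site fields are varied.
\end{corollary}

\begin{proof}
The complexification of $\mathcal V$ is the representation $\mathfrak{sl}_D\otimes\mathfrak{sl}_D$ of $SU(D)$ with its trivial summand removed. Its irreducible constituents have multiplicity at most two and dimension at least $D^2-1\geq15$. In $\mathcal V^d$, each multiplicity is thus at most the corresponding dimension, so the complexified representation has a cyclic vector. Cyclicity is a Zariski-open condition. Hence the orbit of almost every real vector spans $\mathcal V^d$. The Haar average of the orbit is zero, so the convex cone that it generates is also $\mathcal V^d$.

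Consider the closure of the semigroup of allowed drivings. It contains every uniform on-site rotation, because $\tau_t^{v+a_0/t}=\tau_1^{tv+a_0}\to\tau_1^{a_0}$ as $t\downarrow0$. It therefore contains the forward evolution under every rotated copy of $v$. By the sum formula of Appendix~\ref{app:product}, it contains the evolution under every element of the cone, including $\pm c_0c'_{\e_i}$. It thus contains all basic drivings.
\end{proof}

\section{Discussion}\label{sec:disc}

For ergodic initial states, and with accuracy measured on local observables, locality, spatial uniformity and finite duration add no constraint to the second law. For $D\geq4$, neither does the restriction to a fixed set of nearest-neighbor controls. We close with the limits of these statements.

\paragraph{Accuracy and ergodicity.}
Theorem~\ref{thm:thermal} does not imply the theorem of Ref.~\cite{SFKMNB}. There the error is small in the trace distance of the whole system, and energy is conserved exactly with the help of a coherence source. Here the operations are local and of finite duration, the error is local, and energy is conserved up to $\varepsilon$ per site. In a closed system, a strict increase of entropy can only occur in this local sense, by Proposition~\ref{prop:LR}. The missing information is stored in correlations on the scale of the tiles. When the entropy densities agree, Corollary~\ref{cor:main}(b) gives stronger modes of convergence for equilibrium targets.

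Ergodicity cannot be dropped. An equal mixture of the tracial state and a pure product state keeps its tracial component under every driving, so it cannot approach a product state of the same entropy density.

\paragraph{Two and three levels.}
We have not proved that uniform nearest-neighbor driving suffices for a closed system with $D=2$ or $3$. Lemma~\ref{lem:spread} needs a nontrivial internal space in both classes. The case $D\geq4$ does cover spin-$1/2$ systems with at least two spins per unit cell, with couplings between adjacent cells. It also covers drivings of period two along one axis, provided that the initial state is ergodic under the corresponding sublattice of translations.

\paragraph{Duration.}
The proof gives no useful bound on the driving time. Ergodicity alone supplies no rate of convergence in Proposition~\ref{prop:SM}. In addition, our markers are exponentially rare, and the block unitaries are unstructured. It would be valuable to know for which pairs of thermal states of equal entropy the conversion can be done in a time polynomial in the inverse accuracy.

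\appendix

\section{Product formulas}\label{app:product}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We use Chernoff's theorem~\cite{Chernoff}. Let $V(t)$, $t\geq0$, be a strongly continuous family of contractions of a Banach space, with $V(0)=1$. Suppose that $(V(t)-1)/t$ converges as $t\downarrow0$, on a core, to the generator $\delta$ of a contraction semigroup. Then $V(t/n)^n\to e^{t\delta}$ strongly.

Write $\delta_A=i\Sigma(A)$. The local operators form a core for each such generator, and each $\delta_A$ maps them into themselves. Taylor's formula therefore gives, for local $O$,
\begin{align*}
 \tau_t^A\tau_t^B(O)&=O+t(\delta_A+\delta_B)(O)+o(t),\\
 \tau^A_{\sqrt t}\,\tau^B_{\sqrt t}\,\tau^A_{-\sqrt t}\,\tau^B_{-\sqrt t}(O)&=O+t[\delta_A,\delta_B](O)+o(t).
\end{align*}
By Chernoff's theorem, the forward evolution under a sum is a limit of products of forward evolutions under its terms. Likewise, the evolution generated by $[\delta_A,\delta_B]$ is a limit of products of $\tau^A$ and $\tau^B$.

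Automorphisms are isometries, so the set of limits of products is closed under composition. The generators whose evolutions lie in this set for all times thus form a real Lie algebra, which contains $\delta_A$ for every $A\in\mathcal H$. Finally, a Hermitian element of the complex Lie algebra generated by Hermitian elements is a real linear combination of their iterated brackets $i[\,\cdot\,,\cdot\,]$. This proves the lemma.
\end{proof}

\end{document}
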